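# Average Sensitivity of Euclidean k-Clustering: Tight Bounds for Fixed Ratios Near One, and a Threshold at Ratio 2 for k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average sensitivity of a clustering algorithm is the mean total variation distance by which its output moves when a random input point is deleted. For Euclidean $(k,\ell)$-clustering of $n$ points in $\mathbb R^d$, with fixed $\ell$, $\epsilon$ and success probability, Yoshida and Ito transformed any $\alpha$-approximation algorithm into a $(1+\epsilon)\alpha$-approximation algorithm with average sensitivity $\tilde O(dk^2/n)$. They also proved a lower bound of $\Omega(k/n)$. We give a transformation with average sensitivity $O(k\min\{d,\log k\}/n)$. For large $k$ and $n\ge k\log k$, we show that this is optimal for every fixed ratio in $(1,(6/5)^{\ell/2})$. For $1\le\ell\le2$ and unrestricted dimension, we also locate a threshold: average sensitivity $O(k/n)$ is attainable for every fixed ratio above $2^{\ell/2}$, if running time is ignored, and for no fixed ratio below it.

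## 1 Introduction

Let $X=(x_1,\dots,x_n)$ be points in $\mathbb R^d$, with repetitions allowed. Euclidean $(k,\ell)$-clustering asks for a set $Z$ of at most $k$ centers minimizing $\mathrm{cost}_X(Z)=\sum_i \mathrm{dist}(x_i,Z)^\ell$. The cases $\ell=1$ and $\ell=2$ are $k$-median and $k$-means. A clustering that supports decisions should rarely depend on whether one record was collected. This is measured by the *average sensitivity* [VY, YI] of an algorithm $A$ on $X$,
$$\frac1n\sum_{i=1}^n d_{TV}\big(A(X),A(X^{(i)})\big),$$
where $X^{(i)}$ is $X$ without $x_i$. Throughout, $\ell\ge1$ is fixed and constants may depend on it.

Yoshida and Ito [YI] turned any $\alpha$-approximation algorithm into one with ratio $(1+\epsilon)\alpha$, failure probability $\delta$, and average sensitivity $\tilde O(k(dk+\log(1/\delta))/(\epsilon^3n))$. Their lower bound is $\Omega(k/n)$. We determine the dependence on $k$, $d$ and $n$ for fixed ratios near one, by improving both bounds.

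**Theorem 1.1.** *Let $A$ be an $\alpha$-approximation algorithm for weighted Euclidean $(k,\ell)$-clustering, let $\epsilon,\delta\in(0,1/2]$, and put*
$$m_0=k\,\epsilon^{-\max\{2,\ell\}}\min\{d\log(1/\epsilon),\ \epsilon^{-2}\log(k/\epsilon)\}.$$
*There is an algorithm with average sensitivity $O(m_0\log(1/\delta)/n)$ that outputs a $(1+\epsilon)\alpha$-approximation with probability at least $1-\delta$. It takes $O(ndk\log(1/\delta))$ time plus $O(\log(1/\delta))$ calls to $A$ on instances of expected size $O(m_0)$.*

**Theorem 1.2.** *Fix $\alpha\ge1$ and $\gamma\in(0,1]$. Let $k$ be sufficiently large, $n>k$, $d\ge1$, and $h=\min\{d,\log k\}$. Suppose an algorithm outputs an $\alpha$-approximation with probability at least $\gamma$ on every input in $\mathbb R^d$. Then on some $n$-point input its average sensitivity is*

1. *$\Omega(\min\{1,kh/n\})$ if $\alpha<(6/5)^{\ell/2}$;*
2. *$\Omega(\min\{1,kh/(n\log 2h)\})$ if $\alpha<2^{\ell/2}$;*
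3. *$\Omega(k/n)$ for every $\alpha$ (as in [YI]).*

*The constants depend only on $\ell,\alpha,\gamma$.*

The range of ratios in the second item cannot be enlarged when $\ell\le2$.

**Theorem 1.3.** *Let $1\le\ell\le2$ and $\epsilon,\delta\in(0,1/2]$. There is an algorithm with average sensitivity $O(k\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)/n)$ that outputs a $(1+\epsilon)2^{\ell/2}$-approximation with probability at least $1-\delta$. It uses exhaustive search over a sample.*

Fix the ratio $\alpha$ and a success probability in $(0,1)$, let $k$ be large and $n\ge k\log k$, and ignore running time. The three theorems give the following.

| Ratio | Best possible average sensitivity |
|---|---|
| $1<\alpha<(6/5)^{\ell/2}$ | $\Theta(kh/n)$ |
| $(6/5)^{\ell/2}\le\alpha<2^{\ell/2}$ | between $\Omega(kh/(n\log 2h))$ and $O(kh/n)$ |
| $\alpha>2^{\ell/2}$, for $\ell\le2$ | $\Theta(k/n)$ |

Thus the threshold is $2$ for $k$-means and $\sqrt2$ for $k$-median. We do not claim optimality in $\epsilon$ or $\delta$.

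**Related work.** Dong and Yoshida [DY] gave a dimension-free sensitivity bound that grows as $k^5$, up to logarithms. Sakaue and Yoshida [SY] revisited it and used a Poissonized version. Euclidean coreset sizes are now known up to polylogarithmic factors [CLSS, HLW, HHLX]. Such results do not settle the logarithm studied here, and coreset lower bounds do not constrain algorithms that use no coreset.

The closest precedent for our logarithm is the recent lower bound of order $\sqrt{k\log k/n}$ for learning $k$-means [OR]. Since stable algorithms generalize, one may expect it to yield a superlinear sensitivity bound for $k$-means at ratios sufficiently close to one. Our construction is different. It covers every $\ell$, gives explicit ranges of ratios, and reaches the threshold.

**Techniques.** The transformation follows the sampling scheme of [YI], with weight corrections as in [FL] and nets in the style of [CSS, CLSS, HHLX]. We round a few normalizing constants instead of perturbing every weight. The error analysis uses offset symmetrization [LRS].

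For the lower bounds we build point sets containing very many tight groups of about $\log k$ points, but no much larger group that is nearly as tight. Under random weights some tight groups become heavy, and a good solution must reveal which. The last step is a fingerprinting argument in the spirit of [SU]. The point sets come from interleaved codes and from Tanner codes [Ta] analyzed by linearity testing [BLR, Ki].

## 2 Preliminaries

We write OPT for the optimal cost, $|\cdot|$ for the Euclidean norm, $\log$ for the binary logarithm, and $\mathsf H$ for binary entropy. Arithmetic and sampling have unit cost.

$D^\ell$-sampling picks a uniformly random input point, and then repeatedly picks a point with probability proportional to its current cost. We stop it early if the cost becomes zero. We use the following results.

* **Wei [We, Corollary 1].** After $2k$ rounds of $D^\ell$-sampling, the expected cost is $O(\mathrm{OPT})$.
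* **Johnson–Lindenstrauss.** For $t\ge2$, any finite Euclidean set $U$ maps into dimension $O(t^2\log|U|)$ with squared distances multiplied by factors in $[1-1/t,1]$.
* **Jung.** A Euclidean set of diameter at most $\sqrt2$ lies in a ball of radius $1$.

For $U_0$ uniform in $[0,1]$, *rounding* $v>0$ means replacing it by the smallest number $\tilde v\ge v$ of the form $(1+\epsilon)^{U_0+z}$ with $z\in\mathbb Z$. Zero rounds to zero. For $0\le v'<v$,
$$\Pr[\tilde v\ne\tilde v']\le\min\Big\{1,\frac{\log(v/v')}{\log(1+\epsilon)}\Big\}=O\Big(\frac{v-v'}{\epsilon v}\Big).\tag{1}$$

## 3 General transformation

This section proves Theorems 1.1 and 1.3. Both use the following procedure, with $K=2k$ and a parameter $m\ge k/\epsilon$.

**Algorithm SKETCH.**

1. Obtain $B=\{b_1,b_2,\dots\}$ by $K$ rounds of $D^\ell$-sampling. Assign $x_i$ to its nearest center $b_{j(i)}$, breaking ties by the smallest index. Let $a_i=|x_i-b_{j(i)}|$ and $\Phi=\sum_i a_i^\ell$, and let $n_j$ be the size of cluster $j$.
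2. Round $\Phi$ and the $n_j$ to $\tilde\Phi$ and $\tilde n_j$.
3. Put each $i$ in $S$ independently with probability $p_i=\min\{1,\ ma_i^\ell/\tilde\Phi+m/(K\tilde n_{j(i)})\}$, where $0/0=0$. Give it weight $1/p_i$.
4. Call cluster $j$ *overfull* if its sampled weight exceeds $W_j=(1+\epsilon)\tilde n_j$, and discard the samples of overfull clusters. Add each $b_j$ with the weight that brings its cluster's total to $W_j$. Return the resulting weighted set $Y$.

Note that $\sum_ip_i\le2m$.

**Lemma 3.1.** *SKETCH can be implemented so that, when the runs on $X$ and $X^{(i)}$ share their random bits, the probabilities that their outputs differ sum over $i$ to $O(m)$.*

*Proof.* Attach to each point a coin for Step 3 and one exponential random variable per round of Step 1. In each round, select the point minimizing its variable divided by its sampling weight. The two runs produce the same $B$ unless $x_i$ is selected, and these probabilities sum to at most $K$.

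If $B$ is the same, the deletion lowers $n_{j(i)}$ by $1$ and $\Phi$ by $a_i^\ell$. By (1), Step 2 contributes $O(K/\epsilon)$ in total. If the rounded values also agree, the outputs differ only when $i\in S$. This contributes at most $2m$. ∎

We analyze accuracy in two settings, each with a family $\mathcal Z(T)$ of solutions for $T\subseteq[n]$. Here $C_0$ is a large constant and $Z^*$ is a fixed optimal solution.

* *Free setting:* $m=C_0m_0$, and $\mathcal Z(T)$ contains all solutions.
* *Discrete setting:* $\ell\le2$, $m=C_0k\epsilon^{-2}\log(1/\epsilon)$, and $\mathcal Z(T)$ consists of $Z^*$ and all solutions contained in $B\cup\{x_i:i\in T\}$.

**Lemma 3.2.** *In either setting, with probability at least $1/2$, every $Z\in\mathcal Z(S)$ satisfies $|\mathrm{cost}_Y(Z)-\mathrm{cost}_X(Z)|=O(\epsilon)\,\mathrm{cost}_X(Z)$.*

We need some notation and a covering bound. Condition on Steps 1 and 2. For a solution $Z$, let $D_j=\mathrm{dist}(b_j,Z)$ and $R_i=a_i/\epsilon$, and define
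$$s_i=\min\{\mathrm{dist}(x_i,Z),R_i\},\quad t_i=\min\{D_{j(i)},R_i\},\quad h_i=s_i^\ell-t_i^\ell,\quad u_i=(t_i+a_i)^\ell .$$
Since $|s_i-t_i|\le a_i$, we have $|h_i|\le\ell a_i(t_i+a_i)^{\ell-1}$. With $\kappa=\epsilon^{2-\max\{2,\ell\}}$, this gives
$$h_i^2=O(\kappa a_i^\ell u_i),\qquad |h_i|\le\ell u_i=O(\epsilon^{-\ell}a_i^\ell).\tag{2}$$

**Lemma 3.3.** *The family $\mathcal Z(T)$ splits into at most $2^{\Gamma(|T|)}$ classes such that, for $Z,Z'$ in one class and $i\in T$,*
$$|h_i(Z)-h_i(Z')|\le\epsilon u_i(Z)/2,\qquad u_i(Z')\le2u_i(Z).$$
*In the discrete setting one can take $\Gamma(t)=Ck\log(2+t/k)$. In the free setting one can take*
$$\Gamma(t)=Ck\min\{d\log(1/\epsilon)+\log(2+t/k),\ \epsilon^{-2}\log((2+t)/\epsilon)\}.$$
*Here $C$ is a constant.*

*Proof.* In the discrete setting use singleton classes. In the free setting, ignore indices with $a_i=0$, for which $h_i=u_i=0$. Let $t=|T|$ and $\eta=c\epsilon$ for a small constant $c$.

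We give each center $z$ a label from a set $\mathcal D$. The label will determine $\min\{|y-z|,R_i\}+a_i$ within a factor $1+O(\eta)$ for all $i\in T$ and $y\in\{x_i,b_{j(i)}\}$. The labels of the centers of $Z$ then determine $s_i+a_i$ and $t_i+a_i$ to the same accuracy, which suffices. The number of classes is at most $\binom{|\mathcal D|+k}{k}\le(3+3|\mathcal D|/k)^k$. Two labelings give the two bounds.

*First labeling.* Order $T$ by increasing $a_i$. Record the first $i$ with $|x_i-z|\le2R_i$, if there is one. Record also the cell containing $z$ in a fixed partition of that ball into $(O(1)/\epsilon^2)^d$ cells of diameter at most $\eta a_i$. For earlier indices both distances are truncated. For $i$ and later indices $i'$, the error is at most $\eta a_{i'}$. Thus $|\mathcal D|\le1+t(O(1)/\epsilon^2)^d$.

*Second labeling.* Let $Q=\{x_i,b_{j(i)}:i\in T\}$. Record the point $y_0\in Q$ nearest to $z$, and write $z=y_0+\varrho v$ with $|v|=1$. For each $i$, take the breakpoints $\eta a_i(1+\eta)^r$, $r=0,1,\dots$, up to the first that reaches $R_i$. Record the position of $\varrho$ among all these breakpoints.

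Next run the perceptron update. Start from $v'=0$. While some unit vector $v_y=(y-y_0)/|y-y_0|$ with $y\in Q\setminus\{y_0\}$ has $|\langle v-v',v_y\rangle|>\eta$, add $\pm\eta v_y$ to $v'$ with the matching sign. Each update lowers $|v-v'|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates. Record them. Then $\log|\mathcal D|=O(\epsilon^{-2}\log((2+t)/\epsilon))$.

Consider two centers with the same label, and an index $i$. If both radii $\varrho$ are at most $\eta a_i$, the centers are within $2\eta a_i$ of each other. If both are at least $R_i$, the distances are truncated. Otherwise the radii agree within a factor $1+\eta$. In that case use
$$|y-z|^2=|y-y_0|^2+\varrho^2-2\varrho\langle y-y_0,v\rangle .$$
Since $\varrho\le|y-z|$ and $|y-y_0|\le2|y-z|$, the two values differ by $O(\eta)|y-z|^2$. ∎

**Proof of Lemma 3.2.** Let $\xi_i$ indicate $i\in S$. Let $\Xi$ be the positive part of
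$$\sup_{Z\in\mathcal Z(S)}\Big\{\Big|\sum_i(\xi_i/p_i-1)h_i\Big|-\epsilon\sum_i(\xi_i/p_i+1)u_i\Big\}.$$
We first show that $\mathbb E\,\Xi=O(\epsilon\Phi)$. This is trivial if $\Phi=0$.

Take an independent copy $S'$ with indicators $\xi_i'$, and put $T=S\cup S'$ and $V(Z)=\sum_i(\xi_i+\xi'_i)u_i/p_i$. Apply Jensen's inequality, and swap $\xi_i$ with $\xi_i'$ at random, which preserves $T$. Then $\mathbb E\,\Xi$ is at most the expected positive part of
$$\sup_{Z\in\mathcal Z(T)}\Big\{\Big|\sum_i\sigma_i(\xi_i-\xi_i')h_i/p_i\Big|-\epsilon V(Z)\Big\},$$
where the $\sigma_i$ are independent random signs. By Lemma 3.3, we may restrict to class representatives if we replace $\epsilon V$ by $\epsilon V/4$.

Only indices with $p_i<1$ contribute to the signed sum, and they satisfy $a_i^\ell/p_i\le\tilde\Phi/m$. By (2), its squared coefficients sum to at most $C_1\kappa\tilde\Phi V(Z)/m$ for a constant $C_1$. Put $\lambda=\epsilon m/(2C_1\kappa\tilde\Phi)$. For each representative and either sign,
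$$\mathbb E_\sigma\exp\Big(\lambda\Big(\pm\sum_i\sigma_i(\xi_i-\xi_i')h_i/p_i-\epsilon V/4\Big)\Big)\le1 .$$
The expected positive part of the maximum is therefore $O(\Gamma(|T|)/\lambda)$. The function $\Gamma$ is concave and increasing, $\mathbb E|T|\le4m$, and our choices of $m$ give $\Gamma(4m)=O(\epsilon^2m/\kappa)$. Hence $\mathbb E\,\Xi=O(\epsilon\Phi)$.

Next let $\Phi_S=\sum_{i\in S}a_i^\ell/p_i$, and let $\Phi_{\rm bad}$ be the part of this sum in overfull clusters. Clearly $\mathbb E\Phi_S=\Phi$. In cluster $j$, each nondeterministic sample has weight at most $2Kn_j/m\le\epsilon n_j/2$. By Bernstein's inequality, even conditioned on one index being sampled, the cluster is overfull with probability at most $\exp(-\Omega(\epsilon^2m/K))\le\epsilon^{\ell+1}$. Thus $\mathbb E\Phi_{\rm bad}\le\epsilon^{\ell+1}\Phi$.

Finally, let $g_i=\mathrm{dist}(x_i,Z)^\ell-D_{j(i)}^\ell$. Then
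$$\mathrm{cost}_Y(Z)-\mathrm{cost}_X(Z)=\sum_j(W_j-n_j)D_j^\ell+\sum_{i\text{ retained}}g_i/p_i-\sum_ig_i .$$
If $g_i\ne h_i$, then $a_i\le2\epsilon D_{j(i)}$. So in all cases $|g_i-h_i|=O(\epsilon D_{j(i)}^\ell)$. The retained weight in cluster $j$ is at most $W_j\le(1+3\epsilon)n_j$. Also $\sum_jn_jD_j^\ell$ and $\sum_iu_i$ are both $O(\mathrm{cost}_X(Z)+\Phi)$.

Replace $g_i$ by $h_i$, restore the discarded samples using (2), and apply the definition of $\Xi$. This yields
$$|\mathrm{cost}_Y(Z)-\mathrm{cost}_X(Z)|\le O(\epsilon)\,\mathrm{cost}_X(Z)+O(\epsilon\Phi+\epsilon\Phi_S+\epsilon^{-\ell}\Phi_{\rm bad}+\Xi).$$
The last term does not depend on $Z$. By Wei's theorem its unconditional expectation is $O(\epsilon\,\mathrm{OPT})$. Markov's inequality and $\mathrm{OPT}\le\mathrm{cost}_X(Z)$ complete the proof. ∎

**Proof of Theorem 1.1.** Run SKETCH in the free setting and apply $A$ to $Y$, listed in a canonical order. By Lemma 3.2, the result is a $(1+O(\epsilon))\alpha$-approximation with probability at least $1/2$. Repeat this independently $\lceil\log(1/\delta)\rceil$ times. Round the costs of the solutions on $X$ using fresh randomness, and return the first solution of least rounded cost.

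Each repetition contributes $O(m/n)$ to the average sensitivity, by Lemma 3.1. For a fixed $Z$, the decreases $\mathrm{cost}_X(Z)-\mathrm{cost}_{X^{(i)}}(Z)$ sum to $\mathrm{cost}_X(Z)$. So by (1), rounding each cost contributes $O(1/(\epsilon n))$. Rescaling $\epsilon$ proves the theorem. ∎

**Proof of Theorem 1.3.** Use the same algorithm in the discrete setting, replacing $A$ by a search for the best solution contained in $Y$. By Lemma 3.2, it suffices to show that some such solution has cost at most $2^{\ell/2}\mathrm{cost}_Y(Z^*)$.

Consider one cluster of $Y$ under $Z^*$, with positive weights $w_x$ and an optimal center $c$. If $c$ belongs to the cluster, use it. Otherwise put $r_x=|x-c|$, so that optimality gives $\sum_xw_xr_x^{\ell-2}(x-c)=0$. Let $y$ be the cluster point nearest to $c$. Concavity of $u\mapsto u^{\ell/2}$ gives
$$|x-y|^\ell\le2^{\ell/2}r_x^\ell+\tfrac\ell2(2r_x^2)^{\ell/2-1}\big(r_y^2-r_x^2-2\langle x-c,y-c\rangle\big).$$
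The weighted sum of the last terms is nonpositive, so $y$ is a suitable center. ∎

## 4 Lower bounds

We derive Theorem 1.2 from point sets of the following kind.

**Definition 4.1.** A *$(\rho,\Lambda)$-design of order $q\ge2$ and degree $\Delta$* is a finite Euclidean set $U$ with a family of $q$-element subsets, called *blocks*, such that:

* every point lies in exactly $\Delta$ blocks, and two blocks share at most one point;
* every block lies in a ball of radius $1$, and $U$ has diameter at most $\Lambda$;
* every ball of radius $\rho$ contains at most $\Lambda q$ points of $U$.

**Lemma 4.2.** *Let $\rho>1$.*

1. *If $\rho^2<6/5$, there is $\Lambda$ with the following property. For every $C$ there are $C'$ and $Q>1$ such that, for all large powers $q$ of $Q$, there is a $(\rho,\Lambda)$-design of order $q$ and degree at least $2^{Cq}$ whose dimension and $\log|U|$ are at most $C'q$.*
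2. *If $\rho^2<2$, the same holds with $C'q\log q$ in place of $C'q$.*

**Lemma 4.3.** *Given $\rho,\Lambda,\gamma$ and $\alpha<\rho^\ell$, there are $C,c>0$ with the following property. Suppose $U\subset\mathbb R^d$ is a $(\rho,\Lambda)$-design of order $q$ and degree $\Delta\ge2^{Cq}$, and $k\ge|U|$. Then for every $n\ge2$, any algorithm as in Theorem 1.2 has average sensitivity at least $c\min\{1,kq/n\}$ on some $n$-point input.*

**Proof of Theorem 1.2.** For item 3 we use the instance of [YI]: $x_1,\dots,x_{k+1}$ are distinct and the remaining points equal $x_{k+1}$. For $i\le k$, the input $X^{(i)}$ has a unique zero-cost solution, which must be output with probability at least $\gamma$. These $k$ solutions are distinct, so their probabilities on $X$ sum to at most $1$. The average sensitivity is thus at least $(\gamma k-1)/n$.

This also proves items 1 and 2 when $h$ is bounded. Otherwise choose $\rho$ in the relevant range with $\rho^\ell>\alpha$. Take the largest $q$ in Lemma 4.2 for which the bound on the dimension and on $\log|U|$ is at most $h$. Then $q=\Theta(h)$ or $q=\Theta(h/\log h)$, respectively, and Lemma 4.3 applies. ∎

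### 4.1 Proof of Lemma 4.3

Let $c_1=(1-\alpha/\rho^\ell)/2$. Choose $\tau>0$ with $9\sqrt\tau\le\gamma/2$ and $\alpha(1+\sqrt\tau\Lambda^\ell)\le(1-c_1)\rho^\ell$. Then choose $a\in(0,\tau^3/2]$ with $4a\Lambda/\tau^3\le\gamma c_1/4$. The constant $C$ is chosen last.

Let $W$ consist of $J=\lfloor\tau^3kq/(2a|U|)\rfloor$ translates of $U$, so far apart that no ball of radius $\rho$ meets two of them. Put $N=|W|$. Since $k\ge|U|\ge2^{Cq}$, for large $C$ we have
$$1\le J\le k/2,\qquad \tau^3kq/4\le aN\le\tau^3kq/2,\qquad aN\ge1/\tau.$$
Give each $u\in W$ an independent weight $\theta_u\sim\mathrm{Gamma}(a,1)$. Draw the $n$ points of $X$ independently from $W$, with probabilities proportional to these weights.

*The optimum is small.* Call $u$ *heavy* if $\theta_u\ge\tau$. This has a constant probability $p$, with $0<p\le a/\tau$. Independently mark each block of heavy points with probability $1/(\tau\Delta p^{q-1})$, which is at most $1$ for large $C$. The expected number of marked blocks is $Np/(\tau q)\le\tau k/2$.

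The blocks through a point are otherwise disjoint. So, given its weight, a heavy point lies in no marked block with probability $(1-1/(\tau\Delta))^\Delta\le\tau$. Moreover,
$$\mathbb E[\theta_u\mathbf 1_{\theta_u<\tau}]=a\Pr[\mathrm{Gamma}(a+1,1)<\tau]\le a\tau.$$
The expected weight outside marked blocks is therefore at most $2\tau aN$. By Chebyshev's inequality, the total weight is below $aN/2$ with probability at most $4\tau$. Hence each $x_i$ lies outside the marked blocks with probability at most $8\tau$.

With probability at least $1-9\sqrt\tau$, there are at most $k/2$ marked blocks and they miss at most $\sqrt\tau n$ input points. One center per marked block and one per translate then give $\mathrm{OPT}\le n(1+\sqrt\tau\Lambda^\ell)$.

Let $\chi(x,Z)$ indicate that $\mathrm{dist}(x,Z)\le\rho$. With probability at least $\gamma/2$, the algorithm $A$ has cost at most $(1-c_1)\rho^\ell n$. So for a uniformly random index $I$,
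$$\mu:=\mathbb E\,\chi(x_I,A(X))\ge\gamma c_1/2.$$
On the other hand, every solution $Z$ satisfies $\sum_{u\in W}\chi(u,Z)\le k\Lambda q\le N\gamma c_1/4$.

*The output depends on the data.* Resample $x_I$ from its conditional law given the other points, obtaining a point $x'$ and an input $X'$. The normalized weights are Dirichlet distributed, so
$$\Pr[x'=u\mid X,I]=\frac{|\{i\ne I:x_i=u\}|+a}{n-1+aN}.$$
Consequently
$$\mathbb E\,\chi(x',A(X))\le\frac{(n-1)\mu+aN\gamma c_1/4}{n-1+aN}.$$
The triples $(X,X',I)$ and $(X',X,I)$ have the same law, so $\mathbb E\,\chi(x',A(X'))=\mu$. Both inputs become $X^{(I)}$ after deleting coordinate $I$. If $\beta$ is the expected average sensitivity on $X$, the triangle inequality gives
$$2\beta\ge\mathbb E\,d_{TV}(A(X),A(X'))\ge\frac{aN}{n-1+aN}\cdot\frac{\gamma c_1}4 .$$
Since $aN\ge\tau^3kq/4$, the lemma follows. ∎

### 4.2 Designs from codes

Fix a small $\eta>0$ and let $s=\lceil1/\eta\rceil$. As $w\to0$, we have $\mathsf H(cw)/\mathsf H(w)\to c$ and $w/\mathsf H(w)\to0$. So we can fix $w<1/(8s)$ such that, with $H=\mathsf H(w)$,
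$$\mathsf H((1-3\eta)jw)+j^2w\le(1-2.5\eta)jH\qquad(1\le j\le s).$$
Call a $j$-tuple of words of length $M$ *thin* if the union of their supports has size at most $(1-3\eta)jwM$. Then
$$\text{there are at most }2^{(1-2.5\eta)jHM}\text{ thin }j\text{-tuples of binary words.}\tag{3}$$
We write $\mathrm{wt}(g)$ for the fraction of nonzero symbols of a word $g$.

**Lemma 4.4.** *Let $U$ be a finite $\mathbb F_2$-linear space of words of length $M$. Suppose it carries a translation-invariant metric $\|g-g'\|\le\sqrt2$ that embeds isometrically in Euclidean space. Call $g\ne0$ short if $\|g\|^2<D_0$. Assume:*

* **(a)** *There are $\Delta$ subspaces of size $q$, with pairwise trivial intersections, whose elements satisfy $\|g\|^2\le D_1$.*
* **(b)** *Short words have $\mathrm{wt}(g)\le(2-9\eta)w$.*
* **(c)** *Each short word has a type, and no $s$ linearly independent short words of one type form a thin tuple.*
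* **(d)** *There is a symmetric relation on short words, called parallelism, under which each word is parallel to at most $q$ words. If $g$, $g'$ and $g+g'$ are short, then $g$ and $g'$ are parallel or have the same type.*

*Then for $\rho^2<D_0/D_1$ there is a $(\rho,\Lambda)$-design of order $q$ and degree $\Delta$ with $|U|$ points in dimension $O(\log|U|)$. Both $\Lambda$ and the implied constant depend only on $\eta,\rho,D_0,D_1$.*

*Proof.* Choose $t$ with $\rho^2<(1-1/t)^2D_0/D_1$. Apply Johnson–Lindenstrauss and multiply squared distances by $2/D_1$. The blocks are the cosets of the subspaces in (a). They lie in unit balls by Jung's theorem, and the diameter of $U$ is bounded.

If $y_1,\dots,y_t$ are points with no short difference, then every point $z$ satisfies
$$\frac1t\sum_i|y_i-z|^2\ge\frac1{t^2}\sum_{i<j}|y_i-y_j|^2\ge(1-1/t)^2\frac{D_0}{D_1}>\rho^2.$$
So no ball of radius $\rho$ contains such $t$ points.

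Let $R$ be the Ramsey number $R(t,2^s)$, and suppose a ball of radius $\rho$ contains more than $2R^2q$ points. Greedily choose distinct $g_1,\dots,g_R$ in it such that $g_l-g_i$ is not parallel to $g_j-g_i$ for $i<j<l$. By Ramsey's theorem, some $2^s$ of them have only short differences. Translate the earliest of these to $0$. By (d), the others have a common type, and among them are $s$ linearly independent words.

Consider these $s$ words together with $0$. Every coordinate in the union of their supports distinguishes at least $s$ of the $\binom{s+1}2$ pairs. By (b), this union has size at most
$$\tfrac{s+1}2(2-9\eta)wM\le(1-3\eta)swM,$$
contradicting (c). ∎

### 4.3 Proof of Lemma 4.2(2)

Let $F\subseteq\mathbb F_2^M$ be defined by $\lfloor(1-\eta)HM\rfloor$ random parity checks. By (3) and a union bound, with probability $1-o(1)$ it contains no linearly independent thin $j$-tuple with $j\le s$. Membership in $F$ is pairwise independent for nonzero words. So by Chebyshev's inequality, with probability $1-o(1)$ it contains at least $2^{\eta HM/2}$ words $f$ with $0<\mathrm{wt}(f)\le w$. Fix such an $F$.

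Let $q=2^b$, and let $U\subseteq(\mathbb F_2^b)^M$ consist of the words whose $b$ binary components all lie in $F$. Put $\|g\|^2=\mathrm{wt}(g)$, $D_1=w$ and $D_0=(2-9\eta)w$. For $a\in\mathbb F_2^b$, write $a*f=(f_La)_{L\in[M]}$.

The subspaces $\{a*f:a\in\mathbb F_2^b\}$ with $0<\mathrm{wt}(f)\le w$ give (a), and (b) is immediate. A word with two independent components has weight above $(2-6\eta)w$, so every short word is $a*f$ for unique $a$ and $f$. Call $a$ its type, and call words with the same $f$ parallel. Then (c) follows from the choice of $F$. Condition (d) holds because $a*f+a'*f'$ has two independent components when $a\ne a'$ and $f\ne f'$.

Take $M=\lceil2Cq/(\eta H)\rceil$. Then $\Delta\ge2^{Cq}$ and $\log|U|\le bM=O(q\log q)$. Since $\eta$ is arbitrarily small, Lemma 4.4 finishes the proof. ∎

### 4.4 Proof of Lemma 4.2(1)

The preceding code loses a factor $\log q$ because each symbol stores all of $a$. We now let $a$ be a linear map and store only its restriction to a line.

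**Parameters.** Choose $0<w''<w'<w$ with $\mathsf H(w'')\ge(1-\eta/4)H$. By Chernoff's bound there is $c_2>0$ such that, for large $M$, a word of independent Bernoulli$(w')$ bits has weight outside $[w'',w]$ with probability at most $2^{-c_2M}$. Put $\zeta=\min\{c_2/2,\eta H/8\}$.

Let $P$ be a sufficiently large power of two, let $\mathbb F$ be the field of order $P$, and put
$$\sigma=\frac{\zeta}{32\log P},\qquad \omega=\frac4{\sigma P}.$$
We take $P$ large enough that, in particular, $2^s\omega\le\eta/4$ and $P^{-2}<\min\{\sigma/10,w''\}$. Finally fix an integer $n_0$, and let $e\to\infty$.

Let $\Omega$ be the set of projective points of $\mathbb F^e$, each with a fixed representative vector. The coordinates are the projective lines $L$ (two-dimensional subspaces), each listed $n_0$ times. Let $M$ be their number. Let $\mathcal G$ be the space of linear maps $\mathbb F^e\to\mathbb F^2$, and put $q=|\mathcal G|=P^{2e}$. Since $M=n_0|\Omega|(|\Omega|-1)/(P(P+1))$,
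$$n_0q/(2P^4)\le M\le4n_0q/P^4.\tag{4}$$

A *word* $g$ assigns a linear map $g_L:L\to\mathbb F^2$ to every line. A nonzero $g_L$ vanishes at no more than one projective point. For $x\in\Omega$, put $g(x)=(g_L(x))_{L\ni x}$, and let $\operatorname{rank}g(x)$ be the $\mathbb F_2$-dimension of the span of its entries. For $f\in\mathbb F_2^M$, put $f(x)=(f_L)_{L\ni x}$. The words $a*f=(f_L\,a|_L)_L$ with $a\in\mathcal G$ are called *products*.

If $Y\subseteq\Omega$ has density $y$, the number of its points on a random line has mean $(P+1)y$ and variance at most $(P+1)y$. Chebyshev's inequality gives the first two facts below, and direct counting gives the third.

* **(L1)** All but a $4/(Py)$ fraction of lines contain at least $\max\{3,Py/2\}$ points of $Y$.
* **(L2)** If $y\le1/2$, at most an $8y/P$ fraction of lines contain $P-1$ or more points of $Y$.
* **(L3)** A nonzero $a\in\mathcal G$ vanishes identically on at most a $P^{-2}$ fraction of lines.

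For each $x$, take a binary matrix $\Pi_x$ with $\kappa_1=\lfloor\zeta M/|\Omega|\rfloor$ rows and one column for each line through $x$. Let $U_1=\{g:\Pi_xg(x)=0\text{ for all }x\}$.

**Claim 4.5.** *The matrices can be chosen so that, for all $g\in U_1$ and $a\in\mathcal G$, the fraction of lines with $g_L\notin\{0,a|_L\}$ is either zero or at least $\sigma$.*

*Proof.* Choose them uniformly at random. Given a violation, replace every symbol equal to $a|_L$ by zero. This gives a word $g'\ne0$ with $\mathrm{wt}(g')<\sigma$, with no nonzero symbol equal to $a|_L$, and with $\Pi_xg'(x)\in\{0,a(x)\}^{\kappa_1}$ for all $x$.

Let $Y$ be the set of $x$ for which some entry of $g'(x)$ is outside the group $\{0,a(x)\}$, and let $y$ be its density. For fixed $(a,g')$, the event has probability at most $2^{-\kappa_1|Y|}$. Every line in the support of $g'$ has at least $P-1$ points in $Y$.

If $y\le1/2$, then by (L2) the number of pairs $(a,g')$ with a given value of $|Y|$ is at most
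$$q\,|\Omega|^{|Y|}P^{32yM/P}\le2^{\kappa_1|Y|/2}.$$
Here we used that $P$ is large and that $\kappa_1$ grows exponentially in $e$. If $y>1/2$, there are at most $q\,2^{\mathsf H(\sigma)M}P^{4\sigma M}\le2^{\zeta M/3}$ pairs, each of probability at most $2^{-(1/2-o(1))\zeta M}$. The union bound is $o(1)$ in both cases. ∎

Fix these matrices. Taking $a=0$ and then applying (L1), we find that every nonzero $g\in U_1$ satisfies
$$\mathrm{wt}(g)\ge\sigma,\qquad \Pr_x[g(x)=0]\le\omega.\tag{5}$$

**Claim 4.6.** *If $g\in U_1$ has $\operatorname{rank}g(x)\le1$ on a set $E\subseteq\Omega$ of density at least $\eta$, then $g$ is a product.*

*Proof.* Assume $g\ne0$. Let $\hat E$ be the set of nonzero vectors representing points of $E$. For $y\in\hat E$, let $\lambda(y)\in\mathbb F^2$ be the common value of the nonzero entries $g_L(y)$, or zero if there are none. Then $\lambda(cy)=c\lambda(y)$ for $c\in\mathbb F^*$. On every line in the support of $g$, we have $g_L=\lambda$ at all but at most one point of $E$.

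By (5) and (L1), at least a $\sigma/2$ fraction of lines are in the support and have at least $P\eta/2$ points in $E$. If $y,z$ form a random basis of a line, then $y,z,y+z$ represent a uniformly random triple of distinct points on it. So for uniform $y,z\in\mathbb F^e$,
$$\Pr\big[y,z,y+z\in\hat E\text{ and }\lambda(y)+\lambda(z)=\lambda(y+z)\big]\ge\nu:=\sigma\eta^3/60.$$

We apply the Fourier analysis of the linearity test to each component $\lambda_j$, $j=1,2$. Let $\psi$ be a nontrivial additive character of $\mathbb F$, which takes values $\pm1$. For $u\in\mathbb F$, put $\phi_u(y)=\mathbf 1_{\hat E}(y)\psi(u\lambda_j(y))$. Then
$$\nu\le\mathbb E_u\mathbb E_{y,z}\,\phi_u(y)\phi_u(z)\phi_u(y+z)=\mathbb E_u\sum_\xi\hat\phi_u(\xi)^3 .$$
By Parseval's identity, some $u\ne0$ and $\xi$ have $\hat\phi_u(\xi)\ge\nu-1/P\ge\nu/2$. This coefficient equals $\mathbb E_y\mathbf 1_{\hat E}(y)\psi(u(\lambda_j(y)-a_j(y)))$ for some linear functional $a_j$. The sum over the nonzero multiples of $y\in\hat E$ is $P-1$ if $\lambda_j(y)=a_j(y)$, and $-1$ otherwise. Hence $\lambda_j=a_j$ on a set $E_j\subseteq E$ of density at least $\nu/2$.

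Put $a=(a_1,a_2)$. By (L1), all but a $16/(P\nu)<\sigma$ fraction of lines contain three points of each $E_j$. On such a line, a nonzero $g_L$ agrees with $a$ in each component at two distinct points, so $g_L=a|_L$. Claim 4.5 now gives $g_L\in\{0,a|_L\}$ for every line. ∎

**Light words.** Let $F_1=\{f\in\mathbb F_2^M:\Pi_xf(x)=0\text{ for all }x\}$, which has codimension at most $\zeta M$. Call $f$ *light* if $\mathrm{wt}(f)\in[w'',w]$. A Bernoulli$(w')$ word lies in $F_1$ with probability
$$|F_1^\perp|^{-1}\sum_{v\in F_1^\perp}(1-2w')^{M\,\mathrm{wt}(v)}\ge2^{-\zeta M}.$$
It is therefore a light word of $F_1$ with probability at least $2^{-\zeta M-1}$. Each light word has probability at most $2^{-\mathsf H(w'')M}$. So $F_1$ contains at least $2^{(1-\eta/2)HM}$ light words.

Now append $\kappa_2=\lfloor(1-\eta)HM/|\Omega|\rfloor$ random rows to every $\Pi_x$. Let $U\subseteq U_1$ and $F\subseteq F_1$ be the resulting kernels.

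**Claim 4.7.** *The new rows can be chosen so that $F$ has at least $2^{\eta HM/2}-1$ light words, and $U$ contains no linearly independent thin tuple $(a*f_1,\dots,a*f_s)$.*

*Proof.* Consider such a tuple in $U_1$, with $f_i$ set to zero on lines where $a$ vanishes. By (3), there are at most $q\,2^{(1-2.5\eta)sHM}$ of them. Apply (5) to each nonzero linear combination. This shows that $f_1(x),\dots,f_s(x)$ are independent and $a(x)\ne0$ for at least a $1-2^s\omega$ fraction of the points $x$.

The tuple thus survives with probability at most $2^{-s\kappa_2(1-\eta/4)|\Omega|}$. By a union bound, some tuple survives with probability at most $2^{-\eta sHM}\le2^{-HM}$.

The expected number of light words in $F$ is at least $2^{\eta HM/2}$, and their number never exceeds $2^{HM}$. Outcomes in which a tuple survives contribute at most $1$ to this expectation. Some other outcome therefore has the stated number of light words. ∎

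**The metric.** On $U$, define
$$\|g\|^2=\mathrm{wt}(g)+8w\,\mathbb E_x\big[1-2^{-\operatorname{rank}g(x)}\big],\qquad D_1=5w,\qquad D_0=(6-10\eta)w .$$
The bracket is the probability that a random binary combination of the entries of $g(x)$ is nonzero. So $\|g-g'\|^2$ is a nonnegative combination of indicators that two values differ. It is therefore a squared Euclidean distance, and it is at most $2$. We check the conditions of Lemma 4.4.

*(a)* For each light $f\in F$, take $V_f=\{a*f:a\in\mathcal G\}\subseteq U$. It has size $q$ by (L3), and its elements satisfy $\|g\|^2\le w+4w$. Suppose $a*f=a'*f'\ne0$. Then $a=a'$ by (5) and (L3), so $\mathrm{wt}(f+f')\le P^{-2}$. If $f\ne f'$, some $a''*(f+f')$ is a nonzero word of $U$ violating (5). So the $V_f$ intersect trivially.

*(b)* By Claim 4.6, a word that is not a product has $\|g\|^2\ge6w(1-\eta)$. Hence short words are products. By (5), a short word has $\mathrm{wt}(g)<D_0-4w(1-\omega)\le(2-9\eta)w$.

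*(c)* The type of a short word $a*f$ is $a$, which is unique by (5) and (L3). Claim 4.7 gives the condition.

*(d)* Call two short words parallel if their supports differ on less than a $\sigma/2$ fraction of lines. By (5), at most one word of each type is parallel to a given word. So there are at most $q$ such words.

Suppose $g$, $g'$ and $g+g'$ are short, with types $a$, $a'$ and $a''$, where $a\ne a'$. Discard the at most $3P^{-2}$ fraction of lines on which one of $a,a',a+a'$ vanishes. Among the rest, consider three classes: lines in the support of $g$ only, of $g'$ only, and of both. On these classes, $a''$ agrees with $a$, $a'$ and $a+a'$, respectively. These three maps are distinct, so by (L3) at most one class has density above $P^{-2}$. Both supports have density at least $\sigma>5P^{-2}$, so the large class is the third. The supports thus differ on at most a $5P^{-2}<\sigma/2$ fraction of lines, and $g,g'$ are parallel.

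Lemma 4.4 now applies for $\rho^2<6/5-2\eta$, and its $\Lambda$ does not depend on $n_0$. By (4) and Claim 4.7, a large constant $n_0$ gives $\Delta\ge2^{Cq}$, while $\log|U|\le4M\log P=O(q)$. Since $\eta$ is arbitrarily small, this proves Lemma 4.2(1) with $Q=P^2$. ∎

## 5 Consistent transformation

As in [YI], low average sensitivity also limits the number of changes when the points arrive in uniformly random order.

**Corollary 5.1.** *Under the assumptions of Theorem 1.1, one can maintain a solution in the random-order model that is a $(1+\epsilon)\alpha$-approximation with probability at least $1-\delta$ at each step. The expected total number of center changes is $O(km_0\log(1/\delta)\log n)$.*

*Proof.* Run the algorithm on each prefix, reusing the global random bits and the bits attached to each point. Given the set of the first $t$ points, the last one is uniformly distributed among them. The proof of Theorem 1.1 bounds disagreement under exactly this sharing of bits. So the output changes at step $t$ with probability $O(m_0\log(1/\delta)/t)$. Each change replaces at most $k$ centers, and summing over $t$ gives the bound. ∎

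## 6 Conclusion

For fixed ratios in $(1,(6/5)^{\ell/2})$, we have determined the optimal average sensitivity up to a constant factor. For $\ell\le2$, we have located the ratio at which $O(k/n)$ becomes possible. Our results leave open the factor $\log 2h$ for intermediate ratios, the behavior at ratio exactly $2^{\ell/2}$, the threshold for $\ell>2$, and the exact joint dependence on $k$ and $\epsilon$.

## References

[BLR] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.

[CLSS] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. STOC 2022.

[CSS] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.

[DY] J. Dong, Y. Yoshida. A batch-to-online transformation under random-order model. arXiv:2306.07163.

[FL] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

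[HHLX] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373.

[HLW] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean (k,z)-clustering. STOC 2024.

[Ki] M. Kiwi. Algebraic testing and weight distributions of codes. Theoretical Computer Science, 2003.

[LRS] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.

[OR] Optimal rates for learning k-means. arXiv:2612.45100.

[SU] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[SY] S. Sakaue, Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457.

[Ta] R. M. Tanner. A recursive approach to low complexity codes. IEEE Transactions on Information Theory, 1981.

[VY] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA 2021.

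[We] D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. arXiv:1605.04986.

[YI] Y. Yoshida, S. Ito. Average sensitivity of Euclidean k-clustering. NeurIPS 2022.
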